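# Multi-armed Bandits with Composite Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keener's formula for the Gittins index of an arm with a two-point prior is extended, with an explicit error, to arms with an arbitrary prior, arbitrary conditionally i.i.d. observations and an integrable reward. The extended formula involves only experiments of fixed sample size. If $\hat G_T$ denotes its value and $G_T$ the Gittins index at discount factor $1-1/T$, then $G_T\le \hat G_{eT}$ and $\hat G_T\le G_{\ell(T)T}$. Here $\ell(T)=e^{-\gamma}\log T+O(1)$, and $\gamma$ is Euler's constant. The factor $\ell(T)$ is optimal up to its $O(1)$ term, and no constant below $e^\gamma$ can replace $e$. For two-point priors the error vanishes.

## 1. Introduction

Gittins and Jones [7] reduced the discounted bandit problem with independent arms to the calculation of an index for each arm. The index is defined by an optimal stopping problem and is rarely available explicitly. Keener [12], building on a lemma of Lorden [14], found it for *simple* arms, whose unknown parameter has two possible values. His formula is a series whose $n$th term depends only on the best test between the two values based on $n$ observations.

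This paper treats *composite* arms, for which the parameter space and the prior are unrestricted. The posterior is then no longer described by a random walk on the line, and the ladder variables used in [12] are not available. We show that a series of fixed-sample tests still determines the index up to a change in the horizon $T=1/(1-\beta)$, where $\beta$ is the discount factor. The change is by a factor $e$ in one direction and at most $4+\log T$ in the other, whatever the arm (Theorem 2). Optimizing over the tests gives a max–min formula in terms of total variation and relative entropy (Theorem 3). Its error bound vanishes for simple arms, and for priors on $k$ points it depends only on $k$.

For general arms the formula is not exact. Theorem 4 shows that errors of both signs occur, and determines the worst error in one direction up to a bounded term. In the other direction we locate the best constant only between $e^\gamma$ and $e$.

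Exact results related to Keener's have been obtained by Kaspi and Mandelbaum [10] for arms driven by Lévy processes, by Cohen and Solan [3] for Lévy arms of two possible types, and by Noba et al. [15] for Lévy and diffusion arms with random intervention times. In each case the state is one dimensional. For richer priors, approximations have been developed for particular models, chiefly normal ones; see Chang and Lai [2], Yao [19], Russo [16] and, for the finite-horizon index, Lattimore [13]. The optimistic indices of Gutin and Farias [8] give upper bounds by revealing the parameter after a prescribed number of plays. We know of no earlier extension of Keener's formula with two-sided error bounds that are uniform over priors and observation models.

An arm consists of a prior $\pi$ on a measurable space $\Theta$, a measurable family of distributions $P_\theta$, and a $\pi$-integrable reward $r(\theta)$ for each play. Given $\theta$, the observations $X_1,X_2,\dots$ are i.i.d. with distribution $P_\theta$. A stopping time takes values in $\{1,2,\dots,\infty\}$ and may use auxiliary randomization independent of $\theta$ and the observations. For $T>1$ and $\beta=1-1/T$, put

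$$
u_T(\theta,\tau)=E_\theta\sum_{n=0}^{\tau-1}\beta^n=T(1-E_\theta\beta^\tau),
\qquad
G_T=\sup_\tau\frac{\int r\,u_T(\cdot,\tau)\,d\pi}{\int u_T(\cdot,\tau)\,d\pi}.
$$

This is the ratio form of the Gittins index. Randomization does not increase the supremum, as one sees by conditioning on it. With finitely many independent arms and bounded rewards, it is optimal always to play an arm whose index under its current posterior is largest [7]. Since $\pi$ is arbitrary, our results apply at every stage.

For a probability measure $\nu$ on $\Theta$ let $P^n_\nu=\int P_\theta^{\otimes n}\,\nu(d\theta)$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, define

$$
D_T(\nu,\nu')=\sum_{n=1}^\infty\frac{\beta^n}{n}\,\|P^n_\nu-P^n_{\nu'}\|,
$$

and write $d(\theta,\theta')$ for its value at two point masses. The constant $L(\beta)$ of [12] equals $(1-\beta)e^{d}$, so Theorem 2 of that paper can be stated as follows.

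**Theorem 1** (Keener). *For any two parameter values, $\sup_\tau u_T(\theta_0,\tau)/u_T(\theta_1,\tau)=e^{d(\theta_0,\theta_1)}$. Equivalently, if the prior has masses $1-p$ and $p$ at $\theta_0$ and $\theta_1$, with rewards $r_0\ge r_1$, then*

$$
G_T=\frac{r_1p+r_0(1-p)e^{d(\theta_0,\theta_1)}}{p+(1-p)e^{d(\theta_0,\theta_1)}}.
$$

This result is used below only in part (b) of Theorem 3.

## 2. Stopping Problems for Composite Arms

Let $\psi=(\psi_n)_{n\ge1}$ be a sequence of tests, that is, of measurable functions $\psi_n(X_1,\dots,X_n)$ with values in $[0,1]$. The tests need not be related to one another. Define

$$
v_T(\theta,\psi)=\exp\sum_{n=1}^\infty\frac{\beta^n}{n}E_\theta\psi_n,
\qquad
\hat G_T=\sup_\psi\frac{\int r\,v_T(\cdot,\psi)\,d\pi}{\int v_T(\cdot,\psi)\,d\pi}.
$$

Both $u_T$ and $v_T$ take values in $[1,T]$. If $\tau$ is the first time that a random walk $S_n$ is nonpositive and $\psi_n=1\{S_n>0\}$, then $u_T=v_T$ by Sparre Andersen's identity [6, Chapter XII]. Our first lemma shows that every stopping time satisfies such an identity once the horizon is enlarged.

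**Lemma 1.** *For each $T>1$ and each stopping time $\tau$ there are tests $\psi$ such that $u_T(\theta,\tau)=v_{eT}(\theta,\psi)$ for all $\theta$.*

*Proof.* Each time the rule $\tau$ stops, restart it on the subsequent observations with fresh randomization. Given $\theta$, this produces a possibly terminating renewal process with a renewal at time $0$. Let $A_n$ be the time elapsed at $n$ since the last renewal in $[0,n]$. Averaging $A_n/n$ over the randomization gives a test $\phi_n(X_1,\dots,X_n)$.

Put $U(z)=\sum_{n\ge0}z^nP_\theta(\tau>n)$. The renewal probabilities have generating function $1/(1-E_\theta z^\tau)=1/\{(1-z)U(z)\}$. Also, $P_\theta(A_n=j)$ is the probability of a renewal at $n-j$ multiplied by $P_\theta(\tau>j)$. Hence

$$
\sum_{n\ge1}z^nE_\theta A_n=\frac{zU'(z)}{(1-z)U(z)},\qquad 0\le z<1.
$$

Multiply by $(1-z)/z$ and integrate over $(0,\beta)$. Since $U(0)=1$,

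$$
\log u_T(\theta,\tau)=\sum_{m\ge1}w_mE_\theta\phi_m,
\qquad w_m=\beta^m-\frac{m}{m+1}\beta^{m+1}>0. \tag{1}
$$

The tails of these weights are $W_m=\sum_{n\ge m}w_n=\beta^m+\sum_{n>m}\beta^n/n$. Let $\alpha=1-1/(eT)$ and $V_m=\sum_{n\ge m}\alpha^n/n$. Then

$$
V_m-\sum_{n\ge m}\frac{\beta^n}{n}=\int_\beta^\alpha\frac{z^{m-1}}{1-z}\,dz\ge\beta^{m-1},
$$

so $V_m\ge W_m$. Let $t_{mn}$ be the length of $(W_{m+1},W_m]\cap(V_{n+1},V_n]$. We have $t_{mn}=0$ for $n<m$, $\sum_nt_{mn}=w_m$, and $\sum_mt_{mn}\le\alpha^n/n$. Therefore

$$
\psi_n=n\alpha^{-n}\sum_{m\le n}t_{mn}\phi_m
$$

is a test based on $n$ observations, and (1) equals $\sum_n(\alpha^n/n)E_\theta\psi_n$. ∎

For the converse we need estimates for $R_n=\sum_{j\ge n}\beta^j/j$. From now on $C$ denotes a positive absolute constant, which may change from line to line. Grouping the terms of $R_n$ in runs of length $n$ gives $R_n\le\sum_{k\ge1}\beta^{kn}/k$. Since $\beta^{-n}\ge1+n/T$, it follows that

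$$
e^{R_n}-1\le\frac{\beta^n}{1-\beta^n}\le\beta^n\Big(1+\frac Tn\Big). \tag{2}
$$

Next, $R_n=\log T-\sum_{j<n}\beta^j/j$, where $1-j/T\le\beta^j\le1$. As $\gamma-1/n\le\sum_{j<n}1/j-\log n\le\gamma$, we obtain

$$
e^{-\gamma}\frac Tn\le e^{R_n}\le e^{-\gamma}\frac Tn\,e^{1/n+n/T}. \tag{3}
$$

Set

$$
\ell(T)=\min\{4+\log T,\ C_0+e^{-\gamma}\log T\},
$$

where $C_0\ge4$ is an absolute constant fixed in the next proof.

That proof uses a Poisson number of blocks of each length. With mean $\beta^n/n$ for length $n$, such blocks are familiar as the cycles of a random permutation [18] and as the faces of a concave majorant [1]. The second phase of the construction, which cancels the cost of sampling exactly, is in the spirit of a Bernoulli factory [11].

**Lemma 2.** *Let $T>1$ and $c\ge\ell(T)$. For each $\psi$ there are a stopping time $\tau$ and a constant $a>0$ such that $u_{cT}(\theta,\tau)=a\,v_T(\theta,\psi)$ for all $\theta$.*

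*Proof.* Let $\alpha=1-1/(cT)$. For $0<s\le\log T=R_1$, put $n(s)=n$ when $R_{n+1}<s\le R_n$, and define

$$
\kappa(s)=\alpha^{-n(s)}-1,\qquad \rho(s)=\kappa(s)\exp\int_0^s(1+2\kappa).
$$

Integrals without limits in this proof are over $(0,\log T]$.

We first show that $\int\rho\le1$. Put $S=1/(1-\beta/\alpha)$ and $y=S/T$. Then

$$
\int\kappa=\sum_n\frac{(\beta/\alpha)^n-\beta^n}{n}=\log y,
$$

and $y\le c/(c-1)\le4/3$ because $1/S\ge\alpha-\beta$. Using $\alpha^{-n}-1=(1-\alpha)\sum_{j=1}^n\alpha^{-j}$, we find

$$
\int\rho\le y^2\int\kappa(s)e^s\,ds=\frac{y^2}{c}\,\Sigma\le\frac{\Sigma}{c-2},
\qquad
\Sigma=\frac1T\sum_{n\ge1}\alpha^{-n}(e^{R_n}-1).
$$

By (2), $\Sigma\le S/T+\log S=y+\log y+\log T\le2+\log T$. For a second bound, (3) shows that for $n\le T$,

$$
\alpha^{-n}e^{R_n}\le e^{-\gamma}\frac Tn\Big\{1+C\Big(\frac1n+\frac nT\Big)\Big\}.
$$

By (2), the terms with $n>T$ contribute at most $2S/T$ to $\Sigma$. Thus $\Sigma\le e^{-\gamma}\log T+C$. If $C_0$ is large enough, $c\ge\ell(T)$ implies $\Sigma\le c-2$, and so $\int\rho\le1$.

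To *run a block at $s$* means to take $n(s)$ new observations and declare a success with probability equal to the value of $\psi_{n(s)}$ on them. Otherwise the block fails. The stopping rule has two phases.

1. Draw a Poisson process of intensity $1+\kappa$ on $(0,\log T]$. Run blocks at its finitely many points, in decreasing order of $s$, and stop at the end of the first block that fails.
2. If no block fails, choose $s$ with density $\rho$; with the remaining probability $1-\int\rho$, never stop. Given $s$, draw a new Poisson process of intensity $1+\kappa$ on $(0,s)$ and run blocks at all its points. If none succeeds, stop. Otherwise never stop.

Fix $\theta$, and write $p(s)=E_\theta\psi_{n(s)}$ and $q=1-p$. For the blocks belonging to an interval $J$, the product formula for Poisson processes gives

$$
E_\theta\big[\alpha^{\text{total length}};\ \text{all succeed}\big]
=\exp\int_J(\alpha^{n(\cdot)}p-1)(1+\kappa)=\exp\Big(-\int_J(q+\kappa)\Big).
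$$

For the event that all fail, $p$ and $q$ are exchanged. Let

$$
h(s)=\exp\Big(-\int_s^{\log T}(q+\kappa)\Big).
$$

Stopping in the first phase contributes

$$
\int(1+\kappa)\alpha^{n(\cdot)}q\,h=\int qh
$$

to $E_\theta\alpha^\tau$. Stopping in the second phase contributes

$$
h(0)\int\rho(s)\exp\Big(-\int_0^s(p+\kappa)\Big)ds
=h(0)\int\kappa(s)\exp\Big(\int_0^s(q+\kappa)\Big)ds=\int\kappa h.
$$

Since $h'=(q+\kappa)h$ almost everywhere, the sum is $1-h(0)$. Finally, $\int p=\log v_T(\theta,\psi)$, so

$$
cT(1-E_\theta\alpha^\tau)=cT\,h(0)=\frac cy\,v_T(\theta,\psi).
$$

The rule just described may stop at time $0$, but that event depends only on the randomization. Conditioning on its complement multiplies the last expression by a constant that does not depend on $\theta$. ∎

The constructions in the two lemmas involve neither the prior nor the reward. Together they give the first main result.

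**Theorem 2.** *For every arm, every $T>1$ and every $c\ge\ell(T)$,*

$$
G_T\le\hat G_{eT}\qquad\text{and}\qquad\hat G_T\le G_{cT}.
$$

*In particular, if $T>4+\log T$, then $\hat G_{T/(4+\log T)}\le G_T\le\hat G_{eT}$.*

*Proof.* By Lemma 1, each ratio in the definition of $G_T$ occurs in the definition of $\hat G_{eT}$. By Lemma 2, each ratio in the definition of $\hat G_T$ occurs in that of $G_{cT}$. For the last assertion, apply the second inequality at the horizon $T/(4+\log T)$ with $c=4+\log T$. ∎

## 3. A Formula for the Index

We now remove the optimization over tests. Fix a level $\lambda$ for which both sets $\Theta_+=\{r>\lambda\}$ and $\Theta_-=\{r<\lambda\}$ have positive prior probability. At other levels it is immediate whether $G_T>\lambda$. Put

$$
a_\pm=\int(r-\lambda)^\pm\,d\pi,\qquad d\mu_\pm=a_\pm^{-1}(r-\lambda)^\pm\,d\pi,
$$

and

$$
K_T=\sup_\tau\frac{\int u_T\,d\mu_+}{\int u_T\,d\mu_-},\qquad
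\hat K_T=\sup_\psi\frac{\int v_T\,d\mu_+}{\int v_T\,d\mu_-}.
$$

Directly from the definitions,

$$
G_T>\lambda\iff a_+K_T>a_-,\qquad \hat G_T>\lambda\iff a_+\hat K_T>a_-. \tag{4}
$$

Let $I(\nu|\mu)$ denote relative entropy, and define

$$
\Phi_T(\lambda)=\sup_{\nu_+}\inf_{\nu_-}\big\{D_T(\nu_+,\nu_-)-I(\nu_+|\mu_+)+I(\nu_-|\mu_-)\big\}, \tag{5}
$$

where $\nu_\pm$ range over probability measures with $I(\nu_\pm|\mu_\pm)<\infty$. It is convenient to write

$$
B(\nu)=\inf_{\nu_-}\{D_T(\nu,\nu_-)+I(\nu_-|\mu_-)\}.
$$

**Lemma 3.** *For each probability measure $\nu$,*

$$
\sup_\psi\Big\{\int\log v_T\,d\nu-\log\int v_T\,d\mu_-\Big\}=B(\nu). \tag{6}
$$

*Moreover, $\log\hat K_T=\Phi_T(\lambda)$.*

*Proof.* We use the Gibbs variational principle: for bounded $f$,

$$
\log\int e^f\,d\mu=\max_{\nu'}\Big\{\int f\,d\nu'-I(\nu'|\mu)\Big\}, \tag{7}
$$

with the maximum attained at the density proportional to $e^f$. The left side of (6) is therefore $\sup_\psi\min_{\nu_-}F(\psi,\nu_-)$, where

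$$
F(\psi,\nu_-)=\int\log v_T\,d(\nu-\nu_-)+I(\nu_-|\mu_-).
$$

The tests can be optimized separately for each $n$, so

$$
\sup_\psi F(\psi,\nu_-)=D_T(\nu,\nu_-)+I(\nu_-|\mu_-).
$$

This proves that the left side of (6) is at most $B(\nu)$.

Since $1\le v_T\le T$, the minimum over $\nu_-$ may be restricted to densities $d\nu_-/d\mu_-$ bounded by $T$. These form a weakly compact convex subset of $L^2(\mu_-)$. On this set $F$ is convex and norm continuous in the density, hence weakly lower semicontinuous, and it is affine in $\psi$. Fan's minimax theorem [4] allows the supremum and the restricted minimum to be exchanged under these conditions. The resulting value is at least $B(\nu)$, which proves (6).

The last assertion follows by applying (7) to $\log\int v_T\,d\mu_+$, exchanging the two suprema, and using (6). ∎

The logarithmic loss in Lemma 2 can be avoided by aiming at a single level of $v_T$. The next rule looks at the data at geometrically spaced times, a device used for open-ended tests by Farrell [5].

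**Lemma 4.** *For each $\psi$ and each $t\in[1,T]$ there is a stopping time $\tau$ such that*

$$
u_T(\theta,\tau)\le C\,\frac Tt\,v_T(\theta,\psi)\quad\text{for all }\theta,
$$

*and $u_T(\theta,\tau)\ge T/2$ whenever $v_T(\theta,\psi)\ge t$.*

*Proof.* Fix $\theta$, abbreviate $v=v_T(\theta,\psi)$, and put

$$
q_n=1-E_\theta\psi_n,\qquad\Delta_n=\beta^nq_n/n,\qquad Q_n=\sum_{j\le n}\Delta_j.
$$

Thus $Q_\infty=\log(T/v)$. In this proof $N$ runs through $1,2,4,\dots$. For $n\le N$, let $\bar q_{n,N}$ be the average of $1-\psi_n$ over $\lfloor N/n\rfloor\ge N/(2n)$ disjoint blocks of length $n$ taken from the first $N$ observations. Then

$$
Z_N=\sum_{n\le N}\frac{\beta^n}{n}\bar q_{n,N}
$$

has mean $Q_N$. Let $\tau$ be the first $N$ with $Z_N>b$, where $b=\log(T/t)+b_0$ and $b_0\ge1$ is an absolute constant chosen below. This rule does not depend on $\theta$.

Since $\operatorname{Var}\bar q_{n,N}\le2nq_n/N$, the inequalities of Minkowski and Cauchy–Schwarz give

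$$
\operatorname{Var}Z_N\le\frac2N\Big(\sum_{n\le N}\sqrt{\Delta_n}\Big)^2\le4\sum_{n\le N}\Delta_n\sqrt{n/N}.
$$

Suppose that $v\ge t$. Then $g_n=b-Q_n\ge b_0$ for all $n\ge0$. For $1\le n\le N$ we have $g_{n-1}-g_N\le1+\log(N/n)$, and hence

$$
g_n\le g_{n-1}\le\{2+\log(N/n)\}\,g_N.
$$

By Chebyshev's inequality,

$$
\begin{aligned}
P_\theta(\tau<\infty)&\le\sum_N\frac{\operatorname{Var}Z_N}{g_N^2}
\le4\sum_{n\ge1}\frac{\Delta_n}{g_{n-1}g_n}\sum_{N\ge n}\sqrt{n/N}\,\{2+\log(N/n)\}^2\\
&\le C\sum_{n\ge1}\Big(\frac1{g_n}-\frac1{g_{n-1}}\Big)\le\frac C{b_0}.
\end{aligned}
$$

Choose $b_0$ so that this is at most $1/2$. Then $u_T(\theta,\tau)\ge T/2$.

Now let $\theta$ be arbitrary. Hoeffding's lemma [9] gives

$$
E_\theta\exp\{x(\bar q_{n,N}-q_n)\}\le\exp\{x^2n/(4N)\}
$$

for real $x$. Apply Hölder's inequality with exponents $\sigma\sqrt n$, where $\sigma=\sum_{n\le N}n^{-1/2}\le2\sqrt N$. This yields

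$$
E_\theta e^{-2(Z_N-Q_N)}\le e^{\sigma^2/N}\le e^4.
$$

For $N\le T$, (2) gives $e^{-Q_N}\le(v/T)e^{R_N}\le3v/N$. With $y=Tv/t\ge1$, it follows that

$$
P_\theta(\tau>N)\le P_\theta(Z_N\le b)\le e^{4+2(b-Q_N)}\le C(y/N)^2.
$$

By monotonicity, $P_\theta(\tau>n)\le\min\{1,C(y/n)^2\}$ for all integers $1\le n\le T$. Hence $\sum_{0\le n\le T}P_\theta(\tau>n)\le Cy$. The terms with $n>T$ contribute at most $TP_\theta(\tau>\lfloor T\rfloor)$ to $u_T$, which is no more than this sum. ∎

We can now state the extension of Theorem 1. Diameters refer to the pseudometric $d$.

**Theorem 3.** *Consider any arm, any $T>1$, and any $\lambda$ with $a_+,a_->0$. Then $G_T>\lambda$ if and only if*

$$
\Phi_T(\lambda)+\varepsilon>\log\frac{\int(r-\lambda)^-\,d\pi}{\int(r-\lambda)^+\,d\pi},
$$

*where the error $\varepsilon=\log K_T-\Phi_T(\lambda)$ has the following properties.*

(a) *In all cases, $-\log\ell(T)\le\varepsilon\le1$.*

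(b) *$|\varepsilon|\le\operatorname{diam}\Theta_++\operatorname{diam}\Theta_-$.*

(c) *If $\Theta_+$ is covered by $k$ measurable sets of diameter at most $1$, then $\varepsilon\ge-\log k-C$.*

(d) *For every $\nu$ with $I=I(\nu|\mu_+)<\infty$,*

$$
\log K_T\ge B(\nu)-I-\log(2+I)-C.
$$

*In particular, if such a $\nu$ attains the supremum in* (5), *then $\varepsilon\ge-\log(2+I)-C$.*

*Proof.* The criterion is (4). By Lemma 3, $\varepsilon=\log(K_T/\hat K_T)$.

(a) For $c\ge1$ the definitions give $u_T\le u_{cT}\le cu_T$ and $v_T\le v_{cT}\le cv_T$. Together with Lemmas 1 and 2, these imply

$$
K_T\le\hat K_{eT}\le e\hat K_T,\qquad \hat K_T\le K_{\ell(T)T}\le\ell(T)K_T.
$$

(b) Let $w$ stand for either $u_T$ or $v_T$. In both cases the supremum of $w(\theta)/w(\theta')$ over the available rules is $e^{d(\theta,\theta')}$. For $u_T$ this is Theorem 1, and for $v_T$ it follows by optimizing each test. Let $\delta$ be the sum of the two diameters and let $d^*=\sup_{\Theta_+\times\Theta_-}d$. For $\theta\in\Theta_+$ and $\theta'\in\Theta_-$,

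$$
e^{-\delta}\frac{w(\theta)}{w(\theta')}\le\frac{\int w\,d\mu_+}{\int w\,d\mu_-}\le e^{d^*}.
$$

Taking suprema shows that $\log K_T$ and $\log\hat K_T$ both lie in $[d^*-\delta,d^*]$.

(c) Fix $\psi$ and let $W=\sup_{t>0}t\,\mu_+(v_T\ge t)$. This supremum may be restricted to $1\le t\le T$, so Lemma 4 gives

$$
K_T\ge\frac{W}{C\int v_T\,d\mu_-}. \tag{8}
$$

On a set of diameter at most $1$, the function $v_T$ varies by a factor of at most $e$. Its $\mu_+$-integral over such a set is therefore at most $eW$. Hence $\int v_T\,d\mu_+\le ekW$, and (c) follows from (8).

(d) For $0<x<1$, integration of the bound $\mu_+(v_T\ge t)\le\min(1,W/t)$ gives $\int v_T^x\,d\mu_+\le W^x/(1-x)$. By (7),

$$
x\int\log v_T\,d\nu\le I+x\log W-\log(1-x).
$$

Taking $x=(1+I)/(2+I)$, we obtain

$$
\log W\ge\int\log v_T\,d\nu-I-\log(2+I)-2.
$$

Substitute this in (8), take the supremum over $\psi$, and use (6). ∎

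## 4. Sharpness and Special Cases

The errors above cannot be removed by a better argument. The examples use arms that reveal almost nothing until a certain number of observations has been collected. They are built from Shamir's secret-sharing scheme [17].

**Theorem 4.** *Fix $T>1$ and $c\ge1$, and consider arms with finite parameter and sample spaces.*

(a) *If $\hat G_T\le G_{cT}$ for all such arms, then $c\ge e^{-\gamma}\log T-1$.*

(b) *If $G_T\le\hat G_{cT}$ for all such arms, then $\log c\ge\gamma-3/\sqrt T$.*

*Proof.* Given $\mu_+$ and $\mu_-$ with disjoint supports, take the prior $(\mu_++\mu_-)/2$, the rewards $1$ and $-x$ on the two supports, and $\lambda=0$. The ratio $a_-/a_+=x$ is then an arbitrary positive number. By (4), the hypotheses of (a) and (b) imply $\hat K_T\le K_{cT}$ and $K_T\le\hat K_{cT}$, respectively.

Fix an integer $M$ and a field $\mathbb F$ with $N$ elements, and put $\eta=M^2/N$. Observations lie in $\mathbb F^2$. Under a parameter value denoted by $*$ they are uniform. The other parameter values are pairs $(m,f)$, where $1\le m\le M$ and $f$ is a polynomial of degree less than $m-1$ (so $f=0$ if $m=1$). Under $(m,f)$, an observation is a uniformly chosen point on the graph of $f$. Let $\nu_m$ be uniform on the pairs with first coordinate $m$.

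Under $\nu_m$, the values of $f$ at any $m-1$ distinct points are independent and uniform. Allowing for repeated abscissae, we get

$$
\|P^n_{\nu_m}-P_*^{\otimes n}\|\le\eta\qquad(n<m). \tag{9}
$$

Let $\chi_m$ indicate that the first $m$ observations lie on the graph of a polynomial of degree less than $m-1$. Then $\chi_m=1$ under every $(j,f)$ with $j\le m$, whereas $E_*\chi_m\le\eta$.

(a) Take $M=\lfloor T\rfloor$, $\mu_+=M^{-1}\sum_m\nu_m$, and let $\mu_-$ be the point mass at $*$. The tests $\psi_n=\chi_{\min(n,M)}$ and (3) give

$$
\hat K_T\ge\frac{T^{-\eta}}{M}\sum_{m\le M}e^{R_m}\ge T^{-\eta}\,\frac{e^{-\gamma}T\log T}{M}.
$$

Put $\alpha=1-1/(cT)$. For any $\tau$, use (9) for $n<m$, and use $\{\tau>n\}\subset\{\tau>m-1\}$ for $n\ge m$. This gives

$$
\int u_{cT}\,d\nu_m\le u_{cT}(*,\tau)+cT\alpha^{m-1}P_*(\tau>m-1)+cT\eta.
$$

Averaging over $m$ and using $u_{cT}\ge1$ shows that

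$$
K_{cT}\le1+cT/M+cT\eta.
$$

Letting $N\to\infty$, we conclude that $e^{-\gamma}T\log T\le M+cT$, which proves (a).

(b) Take $M=\lceil\sqrt T\rceil$, let $\mu_+$ be the point mass at $*$, and let $\mu_-=\nu_M$. The rule that stops at time $M$ if $\chi_M=1$, and otherwise never stops, shows that $K_T\ge(1-\eta)T/M$. On the other hand, taking $\nu_-=\mu_-$ in (5) gives $\log\hat K_{cT}\le D_{cT}(\mu_+,\mu_-)$. By (9), and by (3) at the horizon $cT$,

$$
\log\hat K_{cT}\le M\eta+\log\frac{cT}{M}-\gamma+\frac1M+\frac MT.
$$

Let $N\to\infty$ and note that $1/M+M/T\le3/\sqrt T$. ∎

The same examples, with $c=1$ and $N$ large, show that the error in Theorem 3 can be as low as $-\log\log T+C$ and as high as $\gamma-o(1)$ as $T\to\infty$. Both bounds in Theorem 3(a) are thus attained up to additive constants.

We end with some special cases. For a simple arm, $\mu_+$ and $\mu_-$ are point masses and both diameters vanish. Then $\varepsilon=0$ and $\Phi_T(\lambda)=d(\theta_0,\theta_1)$, and Theorem 3 reduces to Keener's formula. By part (b), that formula is also stable: if each of the two parameter values is replaced by a cluster of values with the same reward, the error is at most the sum of the diameters of the clusters.

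For a prior on $k$ points, (5) is an optimization of Keener's series, with entropy penalties, over at most $k-2$ real variables. The error satisfies $-\log k-C\le\varepsilon\le1$, uniformly in the discount factor, the prior weights and the distributions. In particular, three-point priors require a search over one variable.

If a single parameter value $\theta_0$ has reward above $\lambda$, and $\Theta_-$ is arbitrary, then (5) becomes the convex problem

$$
\Phi_T(\lambda)=\inf_\nu\Big\{\sum_{n\ge1}\frac{\beta^n}{n}\|P_{\theta_0}^{\otimes n}-P_\nu^n\|+I(\nu|\mu_-)\Big\},
$$

and $|\varepsilon|\le C$. The quantity $(1-\beta)e^{\Phi_T(\lambda)}$ extends the discounted form of Lorden's number $L$ to a composite alternative.

Finally, suppose that the $P_\theta$ form a one-parameter exponential family, with $\theta$ the natural parameter, and that $r$ is increasing. Given $\lambda$, choose a parameter value separating $\Theta_-$ from $\Theta_+$. Replace each $\psi_n$ by the one-sided test with the same power at that value. By the Neyman–Pearson lemma, this cannot decrease $v_T$ on $\Theta_+$ or increase it on $\Theta_-$. Hence $\hat G_T$ may be computed from randomized threshold tests for the sufficient sum. For every prior on such a family, the bounds of Theorem 2 therefore involve only convolution powers of the laws of the sufficient statistic.
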